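\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\OX}{\overline{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\cost}{\mathsf{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\d}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
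\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Replicator-mutator particles match independent sampling:\\
sharp coupling rates for measurable potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replicator--mutator PDE on $\Rd$ can be simulated by $N$ diffusing particles with killing resampling and time step $\tau$. For $C^2$ potentials of at most quadratic growth, Borghi recently bounded the error, in a truncated Wasserstein distance, by a multiple of $N^{-1/d}+\tau$ when $d\geq3$. We show that the error \emph{equals} that of $N$ independent samples from the solution, up to a remainder of order $N^{-1/2}+N^{-3/d}+\tau$, with a logarithmic factor if $d=6$. The potential only has to be measurable with polynomial growth, and the initial law needs finitely many moments. Under quadratic growth the truncation of the distance can be removed. The result follows from a coupling of the whole system with an independent sample at this rate, and we prove that the exponents of the coupling are optimal for every nonzero potential. The main idea is to couple the final position of each particle at the time of its last resampling.
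\end{abstract}

\bigskip
\textbf{keywords:} Replicator-mutator equation, Feynman--Kac particle systems, propagation of chaos, optimal transport, splitting schemes

\bigskip
\textbf{MSCcodes:} 65C35, 60K35, 49Q22, 47D08

\section{Introduction and main result}

Populations that alternate random motion and selection are used both as models of evolution and as algorithms for sampling and optimization \cite{DelMoral2004}. Selection copies some particles and discards others, so the individuals are not independent. It is natural to ask how much accuracy this dependence costs, in comparison with an ideal population drawn independently from the limiting distribution.

We answer this question for the replicator-mutator PDE with potential $V:\Rd\to[0,\infty)$ and diffusion strength $\sigma>0$,
\begin{equation}\label{eq:pde}
\partial_t\rho=\frac{\sigma^2}{2}\Delta\rho-\Big(V-\int V\,\d\rho\Big)\rho\,,\qquad \rho(0)=\rho_0\,,
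\end{equation}
and for the particle scheme analyzed in \cite{Borghi}, which is recalled in Algorithm \ref{alg}. We write $t_n=n\tau$, $\X_n=(X_n^1,\dots,X_n^N)$ and $\rho_n^N=\frac1N\sum_i\delta_{X_n^i}$.

\begin{algorithm}[t]
\caption{Diffusing particles with killing resampling, time step $\tau\in(0,1]$}
\label{alg}
\begin{algorithmic}
\STATE Draw $X_0^1,\dots,X_0^N$ independently from $\rho_0$
\FOR{$k=0,1,2,\dots$ and, independently, for each $i=1,\dots,N$}
\STATE with probability $e^{-\tau V(X_k^i)}$, set $\widehat X_k^i=X_k^i$
\STATE otherwise set $\widehat X_k^i=X_k^j$, with $j$ chosen with probability proportional to $e^{-\tau V(X_k^j)}$
\STATE draw $X_{k+1}^i\sim\mathcal N(\widehat X_k^i,\sigma^2\tau I_d)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Contribution}

We work with three ground costs,
\[
\cost_0(x,y)=\mathbf 1_{x\neq y}\,,\qquad \cost_\bb(x,y)=|x-y|\wedge1\,,\qquad \cost_1(x,y)=|x-y|\,.
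\]
For $\star\in\{0,\bb,1\}$, let $\W_\star$ be the Wasserstein-1 distance on $\mathcal P(\Rd)$ with cost $\cost_\star$. Laws of $N$ particles are compared by the metric
\[
\D_\star(\mu,\nu)=\inf_{\X\sim\mu,\ \overline\X\sim\nu}\ \frac1N\sum_{i=1}^N\E\,\cost_\star(X^i,\OX^i)\,.
\]
Thus $\D_0$ is the smallest mean fraction of particles that must be changed to pass from one law to the other. The rates that appear belong to the family
\[
\ve_\kappa(N,d):=\begin{cases}
N^{-1/2}&\text{if } d<2\kappa,\\
(1+\log N)N^{-1/2}&\text{if } d=2\kappa,\\
N^{-\kappa/d}&\text{if } d>2\kappa.
\end{cases}
\]
Borghi \cite[Theorem 1.2]{Borghi} proved that
\begin{equation}\label{eq:borghi}
\sup_{t_n\leq T}\E\,\W_\bb(\rho_n^N,\rho(t_n))\leq C(1+T^2)e^{C(1+T^2)}\big(\ve_1(N,d)+\tau\big)
\end{equation}
if $\rho_0$ has four moments, $V\in C^2$, $V$ and $|\Delta V|$ grow at most quadratically, and $|\nabla V|\leq C+V$. His proof couples the particles with independent ones at the rate $\ve_1$. At that level of precision, the effect of resampling could be as large as the sampling error
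\[
\mathcal E_\star(N,t):=\E\,\W_\star\Big(\frac1N\sum_{i=1}^N\delta_{\OX^i}\,,\,\rho(t)\Big)\,,\qquad \OX^i\sim\rho(t)\ \text{i.i.d.}
\]
We show that the correct coupling exponent is that of $\ve_3$, and that no derivative of $V$ is needed.

\begin{assumption}\label{asm}
The potential $V$ is Borel measurable and, for some $a\geq0$ and $C_V>0$,
\[
0\leq V(x)\leq C_V(1+|x|)^a\qquad\text{for all }x\in\Rd\,.
\]
The law $\rho_0$ has a finite $q$-th moment for some $q>0$ with $q\geq a$. When the unbounded cost $\star=1$ is considered, we also require $a\leq2$ and $q\geq3$.
\end{assumption}

\begin{theorem}\label{t:main}
Let $\star\in\{0,\bb,1\}$, let Assumption \ref{asm} hold, and let $\rho$ be the solution to \eqref{eq:pde} (see Definition \ref{def:sol}). Set $\kappa=2$ if $\star=0$ and $\kappa=3$ otherwise.
\begin{enumerate}[(a)]
\item Fix $0<\theta<q/(q+d)$. For all $N\geq1$, $\tau\in(0,1]$ and $t_n\leq T$,
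\begin{equation}\label{eq:main1}
\D_\star\big(\law(\X_n),\rho(t_n)^{\otimes N}\big)\leq Ce^{CT}\big(\ve_\kappa(N,d)+N^{-\theta}+\tau\big)\,,
\end{equation}
where $C$ depends only on $d,\sigma,a,C_V,q,\theta$ and the $q$-th moment of $\rho_0$. In particular, for $\star\in\{\bb,1\}$,
\begin{equation}\label{eq:main2}
\sup_{t_n\leq T}\Big|\E\,\W_\star(\rho_n^N,\rho(t_n))-\mathcal E_\star(N,t_n)\Big|\leq Ce^{CT}\big(\ve_3(N,d)+N^{-\theta}+\tau\big)\,.
\end{equation}
If $q>2\kappa$, the term $N^{-\theta}$ can be omitted.
\item Suppose that $V$ is not almost everywhere zero, and let $0<T_0\leq T$. There are $c>0$ and $N_0$ such that, whenever $N\geq N_0$, $\tau\leq cN^{-1/2}$ and $T_0\leq t_n\leq T$,
\[
\D_\star\big(\law(\X_n),\rho(t_n)^{\otimes N}\big)\geq c\big(N^{-1/2}+N^{-\kappa/d}\big)\,.
\]
\end{enumerate}
\end{theorem}

For $q>2\kappa$ and small time steps, this determines the order of the distance to independence in every dimension $d\neq2\kappa$. When $d=2\kappa$, a factor $\log N$ separates our two bounds. Part (b) concerns the coupling \eqref{eq:main1}; we do not claim that the remainder in \eqref{eq:main2} is attained.

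For a direct comparison with \eqref{eq:borghi}, put $\ve_*(N,d)=\ve_1(N,d)$ for $d\neq2$, and $\ve_*(N,2)=\sqrt{\log(1+N)/N}$.

\begin{corollary}\label{c:main}
Let $V$ be Borel with $0\leq V(x)\leq C_V(1+|x|)^2$, and let $\rho_0$ have three moments. Then
\[
\sup_{t_n\leq T}\E\,\W_1(\rho_n^N,\rho(t_n))\leq Ce^{CT}\big(\ve_*(N,d)+\tau\big)\,.
\]
If $d\geq2$, $N\to\infty$ and $\tau=o(\ve_*(N,d))$, then for $\star\in\{\bb,1\}$ and $0<T_0\leq T$,
\[
\frac{\E\,\W_\star(\rho_n^N,\rho(t_n))}{\mathcal E_\star(N,t_n)}\longrightarrow1\qquad\text{uniformly for }t_n\in[T_0,T]\,.
\]
\end{corollary}

The first assertion contains \eqref{eq:borghi}. It has weaker hypotheses, a stronger distance, a better rate in the plane and a better dependence on $T$. The second says that, for $d\geq2$, resampling does not even change the leading constant of the error.

The exponent $3/d$ can be explained informally. A particle that is resampled for the last time at $t_n-s$ has a final position whose conditional law is an empirical measure smoothed at scale $\sqrt s$. For $d\geq3$ and $s\leq1$, this law lies at distance about $\min(N^{-1/d},N^{-1/2}s^{1/2-d/4})$ from the target. Integration in $s$ gives $\ve_3$. Conversely, a fraction of order $N^{-2/d}$ of the particles is still within distance $N^{-1/d}$ of a parent, and this clustering must be undone.

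\subsection{Related literature}

The closest work is \cite{Borghi}. As in \cite{BorghiGA}, each resampled particle is there optimally coupled with a draw from the limit law, a technique that comes from kinetic theory \cite{CF,FM}. Maximal couplings with independent draws have also been used for sequential Monte Carlo samplers \cite{MMS}. We borrow this idea, but apply it to the position that the particle will have at the final time. Our coupling therefore depends on the horizon, whereas the one in \cite{Borghi} is a single process. Wasserstein bounds of order $\ve_1$ on the torus were obtained in \cite{JM}.

Most of the Feynman--Kac literature treats one observable at a time, or small blocks of particles \cite{DelMoral2004,DDP}. Recent results include bounds of order $N^{-1/2}$ for observables, uniform in time, when the mutation satisfies a Lyapunov condition \cite{DGJ}, and high-probability bounds over long horizons for confining potentials \cite{DG}. These are complementary to Theorem \ref{t:main}, which has a finite horizon but describes the joint law of all $N$ particles. The martingale of Section \ref{sec:fluct} is classical \cite{DelMoral2004}. Variance bounds that do not depend on the killing rate were proved, in terms of the supremum norm, for Fleming--Viot systems in \cite{Villemonais,CDGR}. We need a version in terms of the $L^2$ norm. We combine it with the dyadic method of \cite{DSS,FG}.

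For bounded measurable potentials, Ganychenko and Kulik \cite{GK} bound the time-discretization error of the Feynman--Kac semigroup by $\mathcal O(\tau\log(1/\tau))$. The order $\tau$ is known in the $L^2$ operator norm when the operator sum is self-adjoint \cite{ITTZ}. Proposition \ref{p:time} gives the order $\tau$ in weighted total variation, for unbounded measurable potentials and possibly singular initial laws.

\section{Preliminary lemmas}

Assumption \ref{asm} is in force throughout, and all times lie in $[0,T]$. The letter $C$ denotes a constant as in Theorem \ref{t:main}(a), and $K$ denotes a quantity of the form $Ce^{CT}$. Both may change from line to line. We write $\mu(\phi)=\int\phi\,\d\mu$ and $\jb x=1+|x|$. Balls are denoted by $\B(y,r)$, with $\B_r=\B(0,r)$, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$.

Let $Y_t=Y_0+\sigma B_t$, where $Y_0\sim\rho_0$ and $B$ is an independent Brownian motion. Its semigroup is $P_t$, with kernel $p_t$. Set
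\[
G=e^{-\tau V}\,,\qquad Q\phi=G\,P_\tau\phi\,,\qquad S_t\phi(x)=\E\Big[\phi(Y_t)e^{-\int_0^tV(Y_s)\d s}\,\Big|\,Y_0=x\Big]\,.
\]
The unnormalized flows are $\gamma_n=\rho_0Q^n$ and $\gamma(t)=\rho_0S_t$, with masses $z_n$ and $z(t)$. In particular,
\[
\gamma_n(\phi)=\E\Big[\phi(Y_{t_n})\prod_{k<n}G(Y_{t_k})\Big]\,.
\]
The time-discrete limit of the particle system is $\rho_n=\gamma_n/z_n$. Lemma \ref{l:unique} will show that $\rho(t)=\gamma(t)/z(t)$.

\subsection{Basic bounds}

\begin{lemma}\label{l:basic}
\begin{enumerate}[(i)]
\item We have $\E\sup_{t\leq T}\jb{Y_t}^q\leq K$, $\min(z_n,z(t))\geq1/K$ and $0\leq z_k-z_{k+1}\leq K\tau$. The measures $\gamma_n$, $\gamma(t)$ and their normalizations have $q$-th moments at most $K$.
\item Fix $R,T_0>0$. For times in $[T_0/2,T]$, the densities of $\gamma_k$ and $\gamma(t)$ are bounded above on $\Rd$, and below on $\B_R$, by positive constants independent of $\tau$ and of the time.
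\end{enumerate}
\end{lemma}
\begin{proof}
The first bound follows from Brownian scaling. By Markov's inequality, $\rho_0(\B_{R_0})\geq1/2$ for some $R_0\leq C$. The event $\{\sup_{t\leq T}|\sigma B_t|\leq1\}$ has probability at least $1/K$, and $V\leq C$ on $\B_{R_0+1}$. This bounds the masses from below. Next, $z_k-z_{k+1}=\gamma_k(1-G)\leq\tau\E V(Y_{t_k})\leq K\tau$.

Both unnormalized flows are dominated by the law of $Y$, which gives the moment bounds and the upper bound in (ii). Let $R'=R+R_0+1$. Both flows dominate $\exp(-T\sup_{\B_{R'}}V)$ times the law of $Y$ killed on leaving $\B_{R'}$. The Dirichlet heat kernel of this ball is continuous and positive in the interior, which gives the lower bound.
\end{proof}

For the unbounded cost we also need a rough estimate on the farthest particle. It will only be used on an event of exponentially small probability. Let $\F_k=\sigma(\X_0,\dots,\X_k)$, $G_k^i=G(X_k^i)$ and $g_k=\rho_k^N(G)$. Given $\F_k$, the particles $X_{k+1}^i$ are independent and
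\begin{equation}\label{eq:step}
\E\big[\phi(X_{k+1}^i)\,\big|\,\F_k\big]=Q\phi(X_k^i)+(1-G_k^i)\frac{\rho_k^N(Q\phi)}{g_k}\,.
\end{equation}

\begin{lemma}\label{l:max}
If $a\leq2\leq q$, then $\E\max_i|X_n^i|^2\leq KN$.
\end{lemma}
\begin{proof}
Let $L_k=\log\sum_ie^{|X_k^i|^2}\geq\max_i|X_k^i|^2$ and $\lambda=1+2\sigma^2\tau$. By monotonicity of the $\ell^p$ norms, $L_{k+1}\leq\lambda\log\sum_ie^{|X_{k+1}^i|^2/\lambda}$. A Gaussian integration gives $P_\tau e^{|\cdot|^2/\lambda}=\lambda^{d/2}e^{|\cdot|^2}$. The sum over $i$ of \eqref{eq:step} is $N\rho_k^N(Q\phi)/g_k$, so Jensen's inequality yields
\[
\E[L_{k+1}\,|\,\F_k]\leq\lambda\Big(\frac d2\log\lambda+L_k-\log g_k\Big)\,.
\]
Since $-\log g_k\leq\tau\max_iV(X_k^i)\leq C\tau(1+L_k)$, we obtain $\E(1+L_{k+1})\leq(1+C\tau)\E(1+L_k)$. Finally, $L_0\leq\log N+\sum_i|X_0^i|^2$.
\end{proof}

\subsection{Fluctuations of the unnormalized measure}\label{sec:fluct}

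Define
\[
z_k^N=\prod_{l<k}g_l\,,\qquad \gamma_k^N=z_k^N\rho_k^N\,,\qquad \omega_k=z_k^N-z_{k+1}^N=z_k^N(1-g_k)=\gamma_k^N(1-G)\,.
\]
The variable $\omega_k$ is nonnegative and $\F_k$-measurable. For a fixed horizon $n$ and $k\leq n$, let $\Gamma_k=\gamma_k^NQ^{n-k}$. To a bounded Borel function $f$ we associate
\begin{equation}\label{eq:u}
u_k^i=z_k^N\,Q^{n-k}f(X_k^i)\,,\qquad \bar u_k=\frac1N\sum_iu_k^i=\Gamma_k(f)\,.
\end{equation}
Given $\F_k$, the $u_{k+1}^i$ are independent, and by \eqref{eq:step} their means are
\begin{equation}\label{eq:v}
v_k^i=g_ku_k^i+(1-G_k^i)\bar u_k\,,\qquad\text{so that}\qquad\sum_iv_k^i=\sum_iu_k^i\,.
\end{equation}
Hence $\Gamma_k(f)$ is a martingale with mean $\gamma_n(f)$ and final value $\gamma_n^N(f)$.

By \eqref{eq:v}, the conditional increment of $\sum_{i\neq j}u_k^iu_k^j$ is $\sum_i((u_k^i)^2-(v_k^i)^2)$. Its initial mean is $N(N-1)\gamma_n(f)^2$. Adding the diagonal terms at time $n$ gives
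\begin{equation}\label{eq:second}
N\,\E\big[\gamma_n^N(f)^2\big]=(N-1)\gamma_n(f)^2+\E\big[z_n^N\gamma_n^N(f^2)\big]+\sum_{k<n}\E\Big[\frac1N\sum_i\big((u_k^i)^2-(v_k^i)^2\big)\Big]\,.
\end{equation}

\begin{lemma}\label{l:fluct}
For every $n$ and every bounded Borel $f\geq0$,
\[
\E\,|\gamma_n^N(f)-\gamma_n(f)|^2\leq\frac2N\gamma_n(f^2)\,.
\]
If $0\leq f\leq1$, then $\PP(|\gamma_n^N(f)-\gamma_n(f)|\geq s)\leq2e^{-Ns^2/4}$ for all $s\geq0$.
\end{lemma}
\begin{proof}
Since $f\geq0$, we have $v_k^i\geq g_ku_k^i\geq0$. Also $(Q^{n-k}f)^2\leq Q^{n-k}(f^2)$. Therefore
\[
\frac1N\sum_i\big((u_k^i)^2-(v_k^i)^2\big)\leq(1-g_k^2)z_k^N\,\Gamma_k(f^2)\leq2\omega_k\Gamma_k(f^2)\,.
\]
The martingale property gives $\E[\omega_k\Gamma_k(f^2)]=\E[\omega_k\gamma_n^N(f^2)]$. As $z_n^N+2\sum_{k<n}\omega_k\leq2$, the first claim follows from \eqref{eq:second}.

For the second, note that $u_k^i,v_k^i\in[0,z_k^N]$. Fix $|\lambda|\leq1/2$ and put $h(u)=\lambda u-\log(1+\lambda u)$, so that $0\leq h'(u)\leq2\lambda^2u$ on $[0,1]$. Then
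\[
h(u_k^i)-h(v_k^i)\leq h(u_k^i)-h(g_ku_k^i)\leq\lambda^2\big((z_k^N)^2-(z_{k+1}^N)^2\big)\,.
\]
By \eqref{eq:v},
\[
\prod_i(1+\lambda v_k^i)=\prod_i(1+\lambda u_k^i)\,\exp\sum_i\big(h(u_k^i)-h(v_k^i)\big)\,.
\]
It follows that $e^{N\lambda^2(z_k^N)^2}\prod_i(1+\lambda u_k^i)$ is a supermartingale. Its final value dominates $e^{\lambda N\gamma_n^N(f)}$, because $h(u)\leq\lambda^2u^2$. Thus
\[
\E\,e^{\lambda N\gamma_n^N(f)}\leq e^{N\lambda^2}(1+\lambda\gamma_n(f))^N\leq e^{N\lambda^2+\lambda N\gamma_n(f)}\,.
\]
For $s\leq1$, apply Markov's inequality with $\lambda=\pm s/2$. For $s>1$ the event is empty.
\end{proof}

\subsection{Smoothing of the fluctuations}

We now estimate the signed measure $\xi_k=\Gamma_k-\gamma_n$. Let $[\xi]_\star$ be the supremum of $\xi(\phi)$ over the following functions:
\begin{itemize}[itemsep=0pt,label=$-$]
\item for $\star=0$, Borel functions with $|\phi|\leq1$;
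\item for $\star=\bb$, $1$-Lipschitz functions with $|\phi|\leq1$;
\item for $\star=1$, $1$-Lipschitz functions with $|\phi(0)|\leq1$.
\end{itemize}
Each supremum can be taken over a fixed countable family, and each $\xi_k(\phi)$ is a martingale (by truncation, when $\star=1$). Hence $[\xi_k]_\star$ is a submartingale. It is smaller when more time remains for the diffusion to act.

\begin{lemma}\label{l:smooth}
Let $0<\theta\leq1/2$ with $\theta<q/(q+d)$. Put $b_j=(2^{jd}/N)^\theta$ and $J_*=\lceil d^{-1}\log_2N\rceil$. Let $0\leq J\leq J_*$ be an integer, and suppose that $t_n-t_k\geq4^{-J}$ or $J=J_*$. Then
\[
\big\|[\xi_k]_0\big\|_2\leq Kb_J\,,\qquad \big\|[\xi_k]_\star\big\|_2\leq K\sum_{j=0}^J2^{-j}b_j\quad\text{for }\star\in\{\bb,1\}\,.
\]
\end{lemma}
\begin{proof}
Set $m=q(1-\theta)/\theta>d$. We will use the following observation. If $Z\geq0$ and $\mathrm{Var}\,Z\leq\beta\,\E Z$, then
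\begin{equation}\label{eq:neg}
\|(Z-\E Z)^-\|_2\leq\min\big(\E Z,\sqrt{\beta\,\E Z}\big)\leq\beta^\theta(\E Z)^{1-\theta}\,.
\end{equation}

\emph{Total variation.} If $J=J_*$, then $[\xi_k]_0\leq2\leq2b_J$. Otherwise $Q^{n-k}$ has a kernel bounded by $\sup p_{t_n-t_k}\leq C2^{Jd}$. Apply Lemma \ref{l:fluct} at time $k$ to this kernel, as a function of its first variable. The density $\Gamma_k(y)$ then has mean $\gamma_n(y)$ and variance at most $C2^{Jd}\gamma_n(y)/N$. Since $[\xi_k]_0=\xi_k(1)+2\int\xi_k(y)^-\d y$, Minkowski's inequality and \eqref{eq:neg} give
\[
\big\|[\xi_k]_0\big\|_2\leq\sqrt{2/N}+Cb_J\int\gamma_n(y)^{1-\theta}\d y\,.
\]
By H\"older's inequality, the integral is at most $\gamma_n(\jb\cdot^q)^{1-\theta}(\int\jb y^{-m}\d y)^\theta\leq K$. As $N^{-1/2}\leq b_0$, the first bound follows.

\emph{Sums over cubes.} For a Borel set $A$, Lemma \ref{l:fluct} applied to $Q^{n-k}\mathbf 1_A\in[0,1]$ gives $\mathrm{Var}\,\Gamma_k(A)\leq2\gamma_n(A)/N$. For a dyadic cube $A$, let $x_A$ be the vertex closest to the origin. For $j\in\mathbb Z$, let $\mathcal D_j$ consist of the dyadic cubes of side $2^{-j}$ with $x_A\neq0$. Let $U_j$ be their union and $\Sigma_j=\sum_{A\in\mathcal D_j}|\xi_k(A)|$. As above,
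\[
\|\Sigma_j\|_2\leq\sqrt{2\gamma_n(U_j)/N}+CN^{-\theta}\sum_{A\in\mathcal D_j}\gamma_n(A)^{1-\theta}\,.
\]
For any positive weights $w_A$, the last sum is at most $(\sum\gamma_n(A)w_A^q)^{1-\theta}(\sum w_A^{-m})^\theta$. For $j\geq0$ take $w_A=\jb{x_A}$; the two sums are then at most $K$ and $C2^{jd}$. For $j<0$ take $w_A=2^j|x_A|$; they are then at most $K2^{jq}$ and $C$, and also $\gamma_n(U_j)\leq K2^{jq}$. We obtain
\begin{equation}\label{eq:Sigma}
\|\Sigma_j\|_2\leq Kb_j\quad(j\geq0)\,,\qquad\|\Sigma_j\|_2\leq K2^{jq/2}b_0\quad(j<0)\,.
\end{equation}

\emph{Lipschitz functions.} Let $\phi$ be admissible for $[\cdot]_\star$, and let $\phi_j$ equal $\phi(x_A)$ on each dyadic cube $A$ of side $2^{-j}$. Then $|\phi-\phi_J|\leq C2^{-J}$. The difference $\phi_j-\phi_{j-1}$ is constant on cubes of side $2^{-j}$ and vanishes outside $U_j$. It is bounded by $C\alpha_j$, where $\alpha_j=2^{-j}\wedge1$ if $\star=\bb$ and $\alpha_j=2^{-j}$ if $\star=1$. As $j\to-\infty$, $\phi_j\to\phi(0)$ pointwise, dominated by $1$ or $\jb x$ respectively. Hence
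\[
[\xi_k]_\star\leq|\xi_k(1)|+C\sum_{j\leq J}\alpha_j\Sigma_j+C2^{-J}[\xi_k]_0\,.
\]
The series $\sum_{j<0}\alpha_j2^{jq/2}$ converges, because $q>2$ when $\star=1$. We conclude by \eqref{eq:Sigma}.
\end{proof}

\section{Coupling and limit $N\to\infty$}

\subsection{Coupling at the last resampling}\label{sec:coupling}

Fix the horizon $n$. We generate the particle system in a different order: when a particle is resampled, we draw at once its whole trajectory up to its next resampling.

A \emph{life born at step} $k\in\{-1,0,\dots,n-1\}$ is the following random path. Its first position is taken at step $k+1$. This position has law $\rho_0$ if $k=-1$, and law $\rho_k^NQ/g_k$ if $k\geq0$. From a position $x$ at a step $l<n$, the life ends with probability $1-G(x)$, and otherwise moves by an $\mathcal N(0,\sigma^2\tau I_d)$ increment. We call the life \emph{final} if it reaches step $n$. On this event, its endpoint has the sub-probability law
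\begin{equation}\label{eq:endpoint}
\gamma_n\quad\text{if }k=-1\,,\qquad\qquad\frac{\rho_k^NQ^{n-k}}{g_k}=\frac{\Gamma_k}{z_{k+1}^N}\quad\text{if }k\geq0\,.
\end{equation}
Let $\nu_k=\Gamma_k/\Gamma_k(1)$, and let $\nu_k(\d x)\pi_k(x,\d y)$ be an optimal plan for $\W_\star(\nu_k,\rho_n)$. It can be chosen measurably in $\X_k$, by \cite[Corollary 5.22]{Villani} for the two continuous costs and by the explicit maximal coupling for $\cost_0$. The construction proceeds in stages.
\begin{itemize}[label=$-$]
\item \emph{Stage $-1$.} Give each label $i$ an independent life born at $-1$. If it is final, let $\OX^i$ be its endpoint.
\item \emph{Stage $k=0,\dots,n-1$.} The earlier stages determine $\X_0,\dots,\X_k$ and the set $\mathcal R_k$ of labels whose life ends at step $k$. Independently for each $i\in\mathcal R_k$, draw a new life born at $k$. If it is final, with endpoint $x$, draw $\OX^i\sim\pi_k(x,\cdot)$.
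\end{itemize}
The position $X_l^i$ is that of the current life of label $i$. Each label has exactly one final life, since a life born at $n-1$ is always final.

The process $(\X_l,\mathcal R_l)_l$ has the law of the positions and resampled labels in Algorithm \ref{alg}. To see this, attach independent random inputs to each triple (label, birth step, current step). The transition at step $l$ uses, for each label, inputs whose third index is $l$. Those inputs have played no role in $\X_0,\dots,\X_l$ or in the earlier resampling times.

\begin{lemma}\label{l:iid}
The variables $\OX^1,\dots,\OX^N$ are independent with law $\rho_n$.
\end{lemma}
\begin{proof}
Let $\mathcal G_k$ be generated by the stages up to $k$, and take bounded functions $f_i$ with $\rho_n(f_i)=0$. Put $H_k^i=f_i(\OX^i)$ if $\OX^i$ has been drawn by stage $k$, and $H_k^i=0$ otherwise. By \eqref{eq:endpoint}, the $H_{-1}^i$ are independent and centered.

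Let $k\geq0$. If $i\notin\mathcal R_k$, then $H_k^i=H_{k-1}^i$. If $i\in\mathcal R_k$, then $H_{k-1}^i=0$. Given $\mathcal G_{k-1}$, the variables $H_k^i$, $i\in\mathcal R_k$, are independent. They are also centered, because $\nu_k\pi_k=\rho_n$. Hence $\prod_{i\in I}H_k^i$ is a centered $(\mathcal G_k)$-martingale for every nonempty set $I$ of labels. At $k=n-1$ we get $\E\prod_{i\in I}f_i(\OX^i)=0$. Writing arbitrary bounded functions as a constant plus a centered function, and expanding the product, proves the claim.
\end{proof}

\subsection{Propagation of chaos}

\begin{proposition}\label{p:upper}
With $\kappa$ and $\theta$ as in Theorem \ref{t:main},
\[
\D_\star\big(\law(\X_n),\rho_n^{\otimes N}\big)\leq K\big(\ve_\kappa(N,d)+N^{-\theta}\big)\,.
\]
\end{proposition}
\begin{proof}
If $\theta\geq1/2$, replace it by $1/2$. If $\theta<1/2$, increase it slightly, if necessary, so that $d\theta\neq\kappa$. Let $\Xi=\frac1N\sum_i\cost_\star(X_n^i,\OX^i)$ for the coupling above. By Lemma \ref{l:iid}, it suffices to bound $\E\,\Xi$.

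Let $\Omega_0=\{z_n^N\geq z_n/2\}$. Lemma \ref{l:fluct} with $f=1$ and Lemma \ref{l:basic} give
\[
\PP(\Omega_0^c)\leq2e^{-Nz_n^2/16}\leq KN^{-2}\,.
\]
Moreover $\|\Xi\|_2\leq K\sqrt N$. This is trivial for the bounded costs, and follows from Lemmas \ref{l:basic} and \ref{l:max} for $\star=1$. Thus $\E[\Xi\mathbf 1_{\Omega_0^c}]\leq KN^{-1/2}$.

Final lives born at $-1$ have zero cost. By \eqref{eq:endpoint}, given $\mathcal G_{k-1}$, each label in $\mathcal R_k$ incurs at stage $k$ the expected cost $\Gamma_k(1)\W_\star(\nu_k,\rho_n)/z_{k+1}^N$. By Kantorovich--Rubinstein duality,
\[
\Gamma_k(1)\,\W_\star(\nu_k,\rho_n)=\sup_\phi\Gamma_k(\phi)=\sup_\phi\xi_k(\phi)\leq K[\xi_k]_\star\,,
\]
where $\phi$ is $1$-Lipschitz for $\cost_\star$ and $\rho_n(\phi)=0$. Indeed, such a function satisfies $|\phi|\leq1$ for the bounded costs, and $|\phi(0)|\leq\rho_n(|\cdot|)\leq K$ for $\star=1$.

The event $\Omega_0$ is contained in $\{z_{k+1}^N\geq z_n/2\}\in\F_k$, and $\E[\,|\mathcal R_k|\mid\F_k]=N\omega_k/z_k^N$. Consequently,
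\begin{equation}\label{eq:cost}
\E[\Xi\mathbf 1_{\Omega_0}]\leq K\sum_{k<n}\E\Big[\frac{\mathbf 1_{\{z_{k+1}^N\geq z_n/2\}}}{z_k^Nz_{k+1}^N}\,\omega_k[\xi_k]_\star\Big]\leq K\sum_{k<n}\E\big[\omega_k[\xi_k]_\star\big]\,.
\end{equation}

We group the steps by their distance to the horizon. Put $k\in I_J$ if $J$ is the smallest integer in $\{0,\dots,J_*\}$ for which the hypothesis of Lemma \ref{l:smooth} holds. The sets $I_J$ are intervals that partition $\{0,\dots,n-1\}$, and $t_n-t_k<4^{1-J}$ on $I_J$ for $J\geq1$. If $I_J=\{k',\dots,k''\}$, then Lemmas \ref{l:basic} and \ref{l:fluct} give
\[
\Big\|\sum_{k\in I_J}\omega_k\Big\|_2=\|z_{k'}^N-z_{k''+1}^N\|_2\leq K4^{-J}+3N^{-1/2}\,.
\]
Since $[\xi_k]_\star$ is a submartingale, the Cauchy--Schwarz inequality yields
\[
\sum_{k\in I_J}\E\big[\omega_k[\xi_k]_\star\big]\leq\E\Big[[\xi_{k''}]_\star\sum_{k\in I_J}\omega_k\Big]\leq K\big(4^{-J}+N^{-1/2}\big)\big\|[\xi_{k''}]_\star\big\|_2\,.
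\]
We insert Lemma \ref{l:smooth} and sum over $J$. The sequence $b_j$ grows geometrically and $b_{J_*}\leq C$, so $\sum_{J\leq J_*}\sum_{j\leq J}b_j\leq C$. Hence the terms with $N^{-1/2}$ contribute at most $KN^{-1/2}$. The terms with $4^{-J}$ contribute at most
\[
K\sum_{j=0}^{J_*}2^{-\kappa j}b_j=KN^{-\theta}\sum_{j=0}^{J_*}2^{j(d\theta-\kappa)}\leq K\begin{cases}
N^{-\theta}&\text{if }d\theta<\kappa,\\
(1+\log N)N^{-\theta}&\text{if }d\theta=\kappa,\\
N^{-\kappa/d}&\text{if }d\theta>\kappa.
\end{cases}
\]
The middle case only occurs for $\theta=1/2$ and $d=2\kappa$. Since $N^{-\kappa/d}\leq\ve_\kappa(N,d)$ in every dimension, the proof is complete.
\end{proof}

\subsection{Optimality of the rates}

There are two obstructions to a better coupling. Resampling increases the variance of linear statistics, and it leaves more empty space at the interparticle scale. In this subsection, $c$ and $C$ are positive constants that may depend on all the data and on $T_0,T$, but not on $N,\tau,n$.

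\begin{proposition}\label{p:lower}
Suppose that $V$ is not almost everywhere zero. There are $c,s_0>0$ and $N_0$ such that the following holds for $N\geq N_0$, $\tau\leq s_0$ and $t_n\in[T_0,T]$, and for every coupling of $\X_n$ with $\overline\X\sim\rho_n^{\otimes N}$.
\begin{enumerate}[(i)]
\item $\frac1N\sum_i\E\,\cost_\bb(X_n^i,\OX^i)\geq cN^{-1/2}$.
\item If $d\geq5$, $r=N^{-1/d}$ and $\tau\leq r^2$, then $\frac1N\sum_i\E\min\big(1,|X_n^i-\OX^i|/r\big)\geq cr^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $t_k\in[T_0/2,T]$, Lemma \ref{l:basic}(ii) gives $\gamma_k(V\wedge1)\geq c$. Also $1-G\geq\frac\tau2(V\wedge1)$. Let $Z$ be any random variable with $0\leq Z\leq C$ and $\E Z\geq c$. By Lemma \ref{l:fluct}, for $N$ large,
\begin{equation}\label{eq:kill}
\E[\omega_kZ]\geq\frac\tau2\,\E\big[\gamma_k^N(V\wedge1)Z\big]\geq\frac\tau2\big(\gamma_k(V\wedge1)\,\E Z-CN^{-1/2}\big)\geq c\tau\,.
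\end{equation}

\emph{Proof of (i).} Let $f_0(x)=|x|\wedge1$ and $f=f_0-\rho_n(f_0)$, and use the notation \eqref{eq:u}--\eqref{eq:v}. Since $|u_k^i|\leq z_k^N$, we have $(v_k^i)^2\leq g_k^2(u_k^i)^2+3(1-G_k^i)z_k^N|\bar u_k|$. Hence
\[
\frac1N\sum_i\big((u_k^i)^2-(v_k^i)^2\big)\geq\omega_kZ_k-3\omega_k|\bar u_k|\,,\qquad Z_k:=\gamma_k^N\big((Q^{n-k}f)^2\big)\in[0,1]\,.
\]
As $|\bar u_k|$ is a submartingale and $\gamma_n(f)=0$, we have $\sum_k\E[\omega_k|\bar u_k|]\leq\E|\gamma_n^N(f)|\leq CN^{-1/2}$.

The bound $|f|\geq1/4$ holds on $\B_{1/4}$ or on $\B_2\setminus\B_1$, according to whether $\rho_n(f_0)\geq1/2$ or not. On $\B_2$, for $t_l\leq1$,
\[
|Q^lf-f|\leq|P_{t_l}f-f|+\tau\sum_{j<l}P_{t_j}V\leq C\sqrt{t_l}\,.
\]
By Lemma \ref{l:basic}(ii), there is therefore $s_0\in(0,T_0/2]$ such that $\E Z_k\geq c$ whenever $t_n-t_k\leq s_0$. For $\tau\leq s_0$ there are at least $s_0/(2\tau)$ such steps $k<n$. Set
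\[
U=\sqrt N\gamma_n^N(f)\,,\qquad\overline U=\frac{z_n}{\sqrt N}\sum_if(\OX^i)\,.
\]
From \eqref{eq:second} and \eqref{eq:kill} we obtain
\[
\E U^2\geq z_n\gamma_n(f^2)+c-CN^{-1/2}=\E\overline U^2+c-CN^{-1/2}\,.
\]
Both variables are bounded in $L^4$; for $U$, use the tail bound of Lemma \ref{l:fluct} with the functions $f_0$ and $1$. For $N$ large, interpolation between $L^1$ and $L^4$ gives
\[
c\leq\|U-\overline U\|_2\,\|U+\overline U\|_2\leq C\|U-\overline U\|_1^{1/3}\,.
\]
On the other hand,
\[
\|U-\overline U\|_1\leq\frac1{\sqrt N}\sum_i\E\,\cost_\bb(X_n^i,\OX^i)+\|z_n^N-z_n\|_2\,.
\]
The last term is at most $\sqrt{2/N}$, and (i) follows.

\emph{Proof of (ii).} Let $\psi(x)=\frac12\min(1,(2-|x|)_+)$ and $\psi_y(x)=\psi((x-y)/r)$. For $\lambda\in[0,1]$, define
\[
\Phi_\lambda(\mathbf x)=\int_{\Rd}\Big(1-\prod_i\big(1-\lambda\psi_y(x^i)\big)\Big)\d y\,.
\]
This is a smoothed volume of the $r$-neighborhood of the particles. Since $r^d=1/N$,
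\begin{equation}\label{eq:Philip}
|\Phi_\lambda(\mathbf x)-\Phi_{\bar\lambda}(\bar{\mathbf x})|\leq C|\lambda-\bar\lambda|+\frac CN\sum_i\min\big(1,|x^i-\bar x^i|/r\big)\,.
\end{equation}
Now use \eqref{eq:u}--\eqref{eq:v} with $f=\psi_y$, so that $u_k^i,v_k^i\in[0,1/2]$ and $\int u_k^i\,\d y\leq Cz_k^N/N$. Let $\Pi_k=\prod_i(1-u_k^i)$. Because $\E\,\Pi_0=(1-z_n\rho_n(\psi_y))^N$, we have
\begin{equation}\label{eq:Phidiff}
\E\,\Phi_{z_n}(\overline\X)-\E\,\Phi_{z_n^N}(\X_n)=\sum_{k<n}\int\E[\Pi_{k+1}-\Pi_k]\,\d y\,.
\end{equation}

The function $h(u)=-u-\log(1-u)$ is convex, with $h(0)=0$, $h(u)\geq u^2/2$ and $h'(u)\leq2u$ on $[0,1/2]$. By \eqref{eq:v},
\[
h(v_k^i)\leq h(g_ku_k^i)+h'(v_k^i)(1-G_k^i)\bar u_k\leq g_kh(u_k^i)+2(1-G_k^i)\bar u_k(u_k^i+\bar u_k)\,.
\]
Also $\E[\Pi_{k+1}|\F_k]=\Pi_k\exp\sum_i(h(u_k^i)-h(v_k^i))$. Using $e^x\geq1+x$ and $\Pi_k\bar u_k\leq\bar u_ke^{-N\bar u_k}\leq1/N$, we find
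\[
\E[\Pi_{k+1}|\F_k]-\Pi_k\geq\frac{1-g_k}2\,\Pi_k\sum_i(u_k^i)^2-\frac2N\sum_i(1-G_k^i)(u_k^i+\bar u_k)\,.
\]
The integral in $y$ of the subtracted term is at most $C\omega_k/N$. Its total contribution to \eqref{eq:Phidiff} is thus at most $C/N$.

The first term is nonnegative, and we keep it only for $y\in\B_1$ and $t_n-t_k\leq r^2$. We may assume $r^2\leq T_0/2$. With probability at least $c$, the process $Y$ stays within $r/2$ of its starting point for a time $r^2$. As $V$ is bounded on $\B_2$, we get $Q^{n-k}\psi_y\geq c$ on $\B(y,r/2)$. Writing $L=N\gamma_k^N(\B(y,r/2))$, the integral of the first term is therefore at least
\[
c\,\omega_kZ\,,\qquad\text{where}\qquad Z=\int_{\B_1}\Pi_kL\,\d y\leq C\,.
\]
Lemmas \ref{l:basic}(ii) and \ref{l:fluct} give $\E L\geq c$, $\E L^2\leq C$ and $\E[N\bar u_k]=N\gamma_n(\psi_y)\leq C$. Since $1-u\geq4^{-u}$ on $[0,1/2]$, a large enough constant $M$ satisfies
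\[
\E[\Pi_kL]\geq4^{-M}\E\big[L\mathbf 1_{\{N\bar u_k\leq M\}}\big]\geq4^{-M}\big(c-CM^{-1/2}\big)>0\,.
\]
So $\E Z\geq c$, and \eqref{eq:kill} applies to at least $r^2/(2\tau)$ steps. The quantity \eqref{eq:Phidiff} is then at least $cr^2-C/N$. We conclude by \eqref{eq:Philip}, because $\E|z_n^N-z_n|\leq\sqrt{2/N}=o(r^2)$ for $d\geq5$.
\end{proof}

\section{Limit $\tau\to0$ and proof of the main results}

We first specify the notion of solution and identify it with the Feynman--Kac flow.

\begin{definition}\label{def:sol}
A weakly continuous curve $\rho:[0,T]\to\mathcal P(\Rd)$ solves \eqref{eq:pde} if $\int_0^T\rho(s)(V)\,\d s<\infty$ and, for all $\phi\in C_c^\infty(\Rd)$ and $t\leq T$,
\[
\rho(t)(\phi)=\rho_0(\phi)+\int_0^t\Big(\rho(s)\big(\tfrac{\sigma^2}2\Delta\phi-V\phi\big)+\rho(s)(V)\,\rho(s)(\phi)\Big)\d s\,.
\]
\end{definition}

The integrability condition holds for curves with bounded $q$-th moments. We will use Duhamel's formula
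\begin{equation}\label{eq:duhamel}
P_t\phi=S_t\phi+\int_0^tP_{t-s}(VS_s\phi)\,\d s\,,
\end{equation}
which follows from the Markov property and the identity $1-e^{-\int_0^tV(Y)}=\int_0^tV(Y_s)e^{-\int_s^tV(Y)}\d s$.

\begin{lemma}\label{l:unique}
The unique solution to \eqref{eq:pde} is $\rho(t)=\gamma(t)/z(t)$.
\end{lemma}
\begin{proof}
This curve is a solution by It\^o's formula and Lemma \ref{l:basic}. Conversely, if $\rho$ is a solution, then $\mu_t=\exp(-\int_0^t\rho(s)(V)\d s)\rho(t)$ solves the heat equation with the finite source $-V\mu$. Testing with cutoffs of the backward heat flow gives
\[
\mu_r+\int_0^r(V\mu_s)P_{r-s}\,\d s=\rho_0P_r\,.
\]
Apply this identity to $VS_{t-r}\phi$, with $\phi\geq0$ bounded, and integrate over $r\in[0,t]$. Tonelli's theorem and \eqref{eq:duhamel} give $\int_0^t\mu_s(VP_{t-s}\phi)\,\d s=\rho_0(P_t\phi-S_t\phi)$. The left side equals $\rho_0(P_t\phi)-\mu_t(\phi)$, so $\mu_t=\gamma(t)$.
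\end{proof}

\subsection{Time-discretization error}

Spatial regularity of $V$ is replaced by regularity of $S_t$ in time. The next estimate is classical \cite{Davies}; we include a short proof. Recall that $S_t$ is a strongly continuous semigroup of self-adjoint contractions on $L^2(\Rd)$. Conditioning on the endpoint of $Y$ gives a symmetric kernel $0\leq p_t^V\leq p_t$, which satisfies the Chapman--Kolmogorov equation pointwise.

\begin{lemma}\label{l:analytic}
For $j=0,1,2$, we have $|\partial_t^jp_t^V(x,y)|\leq Ct^{-j}p_{6t}(x,y)$. This includes the case $V=0$.
\end{lemma}
\begin{proof}
Write $S_t=e^{-tH}$ with $H\geq0$, and let $f(t)=p_t^V(x,y)$. For $t>2s$,
\[
f(t)=\big(p_s^V(x,\cdot),\,e^{-(t-2s)H}p_s^V(y,\cdot)\big)_{L^2(\Rd)}\,.
\]
Differentiate in $t$ and then choose $s=t/4$. The spectral theorem gives $|f'''(t)|\leq Ct^{-3-d/2}$. Put $\delta=e^{-|x-y|^2/(12\sigma^2t)}$, so that $0\leq f\leq Ct^{-d/2}\delta^3$ on $[t,2t]$. Taylor's formula at the points $t+\delta t/2$ and $t+\delta t$ gives, for $j\leq2$,
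\[
|f^{(j)}(t)|\leq C\Big((\delta t)^{-j}\sup_{[t,2t]}f+(\delta t)^{3-j}\sup_{[t,2t]}|f'''|\Big)\leq Ct^{-j-d/2}\,\delta\,.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:time}
Let $p\in\{0,1\}$ and $q\geq a+p$. Then $\int\jb x^p\,|\rho_n-\rho(t_n)|(\d x)\leq K\tau$. In particular, $\W_\star(\rho_n,\rho(t_n))\leq K\tau$ under Assumption \ref{asm}.
\end{proposition}
\begin{proof}
Let $\phi$ be bounded and Borel, with $|\phi|\leq\jb\cdot^p$. For fixed $x$ and $n$, set
\[
F(s)=P_{t_n-s}(VS_s\phi)(x)\,,\qquad e_n(x)=\int_0^{t_n}F(s)\,\d s-\tau\sum_{k=1}^nF(t_k)\,.
\]
By Lemma \ref{l:analytic} and the growth of $V$,
\[
|F(s)|\leq K\jb x^{a+p}\,,\qquad|F''(s)|\leq K\jb x^{a+p}\min(s,t_n-s)^{-2}\,.
\]
For $n\geq3$, we compare the sum with the trapezoidal rule on $[\tau,t_n-\tau]$. The two remaining intervals and the endpoint weights cost at most $C\tau\sup|F|$. Therefore
\begin{equation}\label{eq:quad}
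|e_n(x)|\leq C\tau\sup|F|+\frac{\tau^2}8\int_\tau^{t_n-\tau}|F''(s)|\,\d s\leq K\tau\jb x^{a+p}\,.
\end{equation}
For $n\leq2$ the final bound is immediate.

Let $w_n=S_{t_n}\phi+e_n$, so that $w_0=\phi$. By \eqref{eq:duhamel}, $w_n=P_{t_n}\phi-\tau\sum_{k=1}^nP_{t_n-t_k}(VS_{t_k}\phi)$. Hence $P_\tau w_{n-1}=w_n+\tau VS_{t_n}\phi$. Multiplying by $G$, we obtain
\[
w_n-Qw_{n-1}=(1-G)e_n+(1-G-\tau VG)S_{t_n}\phi\,.
\]
Since $0\leq1-G-\tau VG\leq\tau V(1-G)$, the right side is bounded in absolute value by $K\tau(1-G)\jb\cdot^{a+p}$. We integrate the identity
\[
S_{t_n}\phi-Q^n\phi=-e_n+\sum_{l<n}Q^l(w_{n-l}-Qw_{n-l-1})
\]
against $\rho_0$ and get
\[
|\gamma(t_n)(\phi)-\gamma_n(\phi)|\leq K\tau+K\tau\,\E\sum_{l<n}\jb{Y_{t_l}}^{a+p}\big(1-G(Y_{t_l})\big)\prod_{j<l}G(Y_{t_j})\,.
\]
The weights $(1-G(Y_{t_l}))\prod_{j<l}G(Y_{t_j})$ sum to at most one. So the expectation is at most $\E\sup_{t\leq T}\jb{Y_t}^{a+p}\leq K$. Taking the supremum over $\phi$ proves the bound for the unnormalized measures, and in particular $|z_n-z(t_n)|\leq K\tau$. The claim follows from Lemma \ref{l:basic} and
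\[
z_n\big(\rho_n-\rho(t_n)\big)=\gamma_n-\gamma(t_n)+\big(z(t_n)-z_n\big)\rho(t_n)\,.
\]
For the last assertion use duality, with $p=1$ if $\star=1$ and $p=0$ otherwise.
\end{proof}

\begin{remark}
The order $\tau$ cannot be improved, even for smooth potentials. For $\sigma=1$ and $V=|x|^2/2$, the law $\rho_0=\mathcal N(0,I_d)$ is stationary. The scheme gives $\rho_n=\mathcal N(0,(1+\delta_n)I_d)$, with $\delta_0=0$ and
\[
\delta_{n+1}=\frac{\delta_n}{(1+\tau)(1+\tau+\tau\delta_n)}+\frac{\tau^2}{1+\tau}\,.
\]
By induction, $\frac12t_ne^{-3t_n}\tau\leq\delta_n\leq\tau$. Testing with $\frac12\cos x_1$ shows that $\W_\bb(\rho_n,\rho(t_n))$ is of order $\tau$ on $[T_0,T]$.
\end{remark}

\subsection{Proofs of Theorem \ref{t:main} and Corollary \ref{c:main}}

\begin{proof}[Proof of Theorem \ref{t:main}]
Coupling the coordinates independently and using Proposition \ref{p:time}, we have
\begin{equation}\label{eq:prod}
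\D_\star\big(\rho_n^{\otimes N},\rho(t_n)^{\otimes N}\big)\leq\W_\star(\rho_n,\rho(t_n))\leq K\tau\,.
\end{equation}
With Proposition \ref{p:upper}, this gives \eqref{eq:main1}. The $\W_\star$ distance between two empirical measures is at most the mean cost between points with the same label, so \eqref{eq:main2} follows from the triangle inequality. If $q>2\kappa$, then
\[
\frac q{q+d}>\frac{2\kappa}{2\kappa+d}\geq\min\Big(\frac12,\frac\kappa d\Big)\,.
\]
We may then take $\theta=\min(1/2,\kappa/d)$, for which $N^{-\theta}\leq\ve_\kappa(N,d)$.

For (b), note that $\tau\leq N^{-1/2}$ implies $\tau\leq s_0$ for large $N$, and $\tau\leq N^{-2/d}$ for $d\geq5$. We have $\cost_\star\geq\cost_\bb$ and, for $r\leq1$,
\[
\cost_0(x,y)\geq\min(1,|x-y|/r)\,,\qquad\cost_\bb(x,y)\geq r\min(1,|x-y|/r)\,.
\]
Proposition \ref{p:lower} therefore gives $\D_\star(\law(\X_n),\rho_n^{\otimes N})\geq c'(N^{-1/2}+N^{-\kappa/d})$. For $d\leq4$ its first part suffices, since $N^{-\kappa/d}\leq N^{-1/2}$. If $\tau\leq cN^{-1/2}$ with $c$ small, the error \eqref{eq:prod} is at most half of this bound.
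\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
Take $a=2$ and $q=3$ in \eqref{eq:main2}. Choose $\theta=1/2$ if $d\leq2$, and $1/d<\theta<3/(3+d)$ if $d\geq3$. Then $\ve_3+N^{-\theta}=\mathcal O(\ve_*)$, and this quantity is $o(\ve_*)$ for $d\geq2$. It remains to check two standard facts on independent samples: $\mathcal E_1(N,t)\leq K\ve_*$ and, for $d\geq2$, $t\in[T_0,T]$ and $N$ large, $\mathcal E_\bb(N,t)\geq c\,\ve_*$.

For $d\neq2$, \cite[Theorem 1]{FG} bounds $\mathcal E_1(N,t)$ by $C\rho(t)(|\cdot|^3)^{1/3}\ve_1(N,d)$, which is the required upper bound. For $d=2$, a sample of size $m$ from any law on the unit square has mean $\W_1$ error at most $C\sqrt{\log(1+m)/m}$; see \cite{BL}. Apply this, after rescaling, on the sets $A_0=\B_1$ and $A_j=\B_{2^j}\setminus\B_{2^{j-1}}$, conditionally on the number $N_j$ of points in each. The discrepancy between the masses costs at most $\sum_j2^j\E|N_j/N-\rho(t)(A_j)|$. Altogether,
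\[
\mathcal E_1(N,t)\leq C\ve_*(N,2)\sum_{j\geq0}2^j\sqrt{\rho(t)(A_j)}\leq K\ve_*(N,2)\,.
\]

For the lower bound we use Lemma \ref{l:basic}(ii). If $d\geq3$, any $N$ balls of radius $cN^{-1/d}$ carry at most half of the mass of $\rho(t)$, which suffices. If $d=2$, write $\rho(t)=\alpha\mu+(1-\alpha)\nu_t$, where $\mu$ is uniform on $[0,1/2]^2$ and $\alpha\in(0,1)$ does not depend on $t$. Let $N'$ be the number of points drawn from $\mu$, and let $\mu^{N'}$ be their empirical measure. Averaging over the other points by Jensen's inequality gives
\[
\mathcal E_\bb(N,t)\geq\E\Big[\frac{N'}N\,\W_1(\mu^{N'},\mu)\Big]-\E\Big|\frac{N'}N-\alpha\Big|\,.
\]
By the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, $\E\,\W_1(\mu^m,\mu)\geq c\sqrt{(\log m)/m}$. The first term is thus at least $c\,\ve_*(N,2)$ for large $N$, while the second is at most $N^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}
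\small

\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4 (1984).

\bibitem{BL} S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31 (2021).

\bibitem{BorghiGA} G. Borghi. Chaos propagation in genetic algorithms: an optimal transport approach. arXiv:2601.14169 (2026).

\bibitem{Borghi} G. Borghi. Convergence of replicator-mutator particle systems via bounded Wasserstein distance. arXiv:2611.24472 (2026).

\bibitem{CDGR} F. C\'erou, B. Delyon, A. Guyader and M. Rousset. A central limit theorem for Fleming--Viot particle systems with hard killing. arXiv:1709.06771 (2017).

\bibitem{CF} R. Cortez and J. Fontbona. Quantitative propagation of chaos for generalized Kac particle systems. \emph{Ann. Appl. Probab.} 26 (2016).

\bibitem{Davies} E. B. Davies. Non-Gaussian aspects of heat kernel behaviour. \emph{J. London Math. Soc.} 55 (1997).

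\bibitem{DelMoral2004} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{DDP} P. Del Moral, A. Doucet and G. W. Peters. Sharp propagation of chaos estimates for Feynman--Kac particle models. \emph{Theory Probab. Appl.} 51 (2007).

\bibitem{DG} P. Del Moral and M. Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587 (2026).

\bibitem{DGJ} P. Del Moral, M. Gerber and A. Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman--Kac particle models. arXiv:2612.36283 (2026).

\bibitem{DSS} S. Dereich, M. Scheutzow and R. Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).

\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162 (2015).

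\bibitem{FM} N. Fournier and S. Mischler. Rate of convergence of the Nanbu particle system for hard potentials and Maxwell molecules. \emph{Ann. Probab.} 44 (2016).

\bibitem{GK} I. Ganychenko and A. Kulik. Weak approximation rates for integral functionals of Markov processes. arXiv:1510.01854 (2015).

\bibitem{ITTZ} T. Ichinose, H. Tamura, H. Tamura and V. A. Zagrebnov. Note on the paper ``The norm convergence of the Trotter--Kato product formula with error bound'' by Ichinose and Tamura. \emph{Comm. Math. Phys.} 221 (2001).

\bibitem{JM} L. Journel and P. Monmarch\'e. Convergence of a particle approximation for the quasi-stationary distribution of a diffusion process: uniform estimates in a compact soft case. \emph{ESAIM Probab. Stat.} 26 (2022).

\bibitem{MMS} J. Marion, J. Mathews and S. C. Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. \emph{Ann. Statist.} 51 (2023).

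\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Villemonais} D. Villemonais. General approximation method for the distribution of Markov processes conditioned not to be killed. \emph{ESAIM Probab. Stat.} 18 (2014).

\end{thebibliography}

\end{document}
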